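\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\EBRP}{\ensuremath{\mathrm{LTL}_{\mathrm{EBR}}{+}\mathrm{P}}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\id}[1]{\mathit{#1}}

\title{Succinctness of Semantic versus Syntactic Safety in LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
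Safety-LTL and Extended Bounded Response LTL with Past (\EBRP) are syntactic fragments that define exactly the safety languages of Linear Temporal Logic (LTL). Both facts go back to work of Chang, Manna and Pnueli, which provides a complete syntax for each class of the safety-progress hierarchy. The cost of rewriting a formula into the syntax of its class has remained open. For Safety-LTL, the known translations cost several exponentials and, to our knowledge, no superpolynomial lower bound was known.

We determine this cost for future LTL, with size measured as the number of distinct subformulas. It is $2^{\Theta(n)}$ for safety, co-safety, recurrence and persistence, and $2^{2^{\Theta(n)}}$ for obligation. The lower bound for safety holds in a stronger form. There are formulas with $O(n)$ symbols that define safety languages, and for which every equivalent syntactically safe formula has at least $2^{n-1}$ distinct subformulas, even if it mixes past and future operators freely.
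\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnueli77} is the standard language for specifying infinite computations. Manna and Pnueli~\cite{MP90} sorted its properties into a hierarchy whose proper classes are safety, co-safety, obligation, recurrence and persistence. Each class admits simpler automata than full LTL, and verification and synthesis algorithms take advantage of this.

The classes are semantic, whereas algorithms usually recognize them by syntax. For safety, the usual syntax is Safety-LTL, which forbids \emph{until} in negation normal form~\cite{Sistla94,Zhu17}. Another is \EBRP, designed for symbolic synthesis~\cite{CGGMT20,CGGMT21}. Neither loses any property. Chang, Manna and Pnueli~\cite{CMP92} proved that every class of the hierarchy has a complete syntactic counterpart, and Cimatti, Geatti, Gigante, Montanari and Tonetta~\cite{CGGMT21} deduced that \EBRP, Safety-LTL and the semantically safe formulas of LTL define the same languages.

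These theorems do not tell us how much a specification may grow when it has to be written in such a syntax. The classical proofs have non-elementary cost. Boker, Lehtinen and Sickert~\cite{BLS22} gave an elementary, class-preserving translation from counter-free deterministic automata to LTL, and they credit Kupferman and Vardi with the question of the succinctness gap between semantic and syntactic safety. Their bounds are doubly exponential for the depth of the formula and triply exponential for its length, in an automaton that may itself be doubly exponential in the original formula. Esparza, Rubio and Sickert~\cite{ERS24} gave a singly exponential normalization into the syntax at the top of the hierarchy, but it need not place a formula in the lowest class that contains its language. See~\cite{WPDV26} for a recent account. The familiar exponential gaps in this area are between past and future operators~\cite{Markey03,AGGMM23}, and do not separate LTL from Safety-LTL.

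In this paper we determine the cost for all five classes (Theorem~\ref{th:main}). The input is a future LTL formula, and the size of a formula is its number of distinct subformulas, which is the parameter that governs tableaux and symbolic automata. The cost is $2^{\Theta(n)}$ for safety, co-safety, recurrence and persistence. For obligation, which lies between these classes, it is $2^{2^{\Theta(n)}}$.

The central result is the lower bound for safety (Theorem~\ref{th:safety}), which holds whether one counts subformulas or symbols. It applies to all syntactically safe formulas with past operators, and hence to Safety-LTL and \EBRP{} together. It also shows that the \emph{pathologically safe} formulas of Kupferman and Vardi~\cite{KV01} can be exponentially more succinct than all others. The usual comparison of automata sizes is of little help here, because semantically safe formulas already have the singly exponential automata for bad prefixes that syntactically safe ones have~\cite{KL06}. We show instead that a small syntactically safe formula cannot bound the length of a word by means of a counter whose location is revealed only at the end.

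Section~\ref{sec:prelim} fixes notation and states the main theorem. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:safety} proves the lower bound for safety, and Section~\ref{sec:other} those for the other classes. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Temporal Logic}

A \emph{letter} is a subset of a finite set of propositions. For a word $w=w_0w_1\cdots$ we write $w[i,j)$ for $w_i\cdots w_{j-1}$. LTL formulas are built from propositions, $\top$ and $\bot$ with $\lnot,\land,\lor$ and the future operators $\X$, $\U$ and $\R$. They are interpreted over infinite words:
\begin{itemize}
\item $w,i\models\X\alpha$ iff $w,i+1\models\alpha$;
\item $w,i\models\alpha\U\beta$ iff $\beta$ holds at some $j\ge i$ and $\alpha$ holds throughout $[i,j)$;
\item $w,i\models\alpha\R\beta$ iff $w,i\not\models(\lnot\alpha)\U(\lnot\beta)$.
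\end{itemize}
We use the abbreviations $\to$, $\leftrightarrow$, $\F\alpha=\top\U\alpha$, $\G\alpha=\bot\R\alpha$ and $\alpha\W\beta=\beta\R(\alpha\lor\beta)$. The last is equivalent to $(\alpha\U\beta)\lor\G\alpha$. The language $\lang(\varphi)$ is the set of words that satisfy $\varphi$ at position $0$, and formulas with the same language are \emph{equivalent}. Past operators are used only in Section~\ref{sec:safety}.

The \emph{size} $|\varphi|$ is the number of distinct subformulas of $\varphi$. Its \emph{length} is the number of nodes of its syntax tree, and lies between $|\varphi|$ and $2^{|\varphi|}$. A formula is in \emph{negation normal form} if only propositions are negated. The \emph{dual} of such a formula is the negation normal form of its negation.

\subsection{Semantic and syntactic classes}

Let $L$ be an $\omega$-regular language. It is a \emph{safety} language if every word outside $L$ has a prefix with no extension in $L$, and a \emph{co-safety} language if its complement is a safety language. It is an \emph{obligation} language if it is a Boolean combination of safety languages. It is a \emph{recurrence} language if a deterministic B\"uchi automaton accepts it, and a \emph{persistence} language if its complement is a recurrence language. In topological terms, these are the $\omega$-regular languages that are respectively closed, open, Boolean combinations of closed sets, $G_\delta$ and $F_\sigma$~\cite{Landweber69,MP90}. Every obligation language is both a recurrence and a persistence language.

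A deterministic automaton is \emph{weak} if each of its strongly connected components is entirely accepting or entirely rejecting. It accepts a word if the run ends up in an accepting component.

\begin{proposition}[Staiger~\cite{Staiger83}; see also L\"oding~\cite{Loding01}]\label{prop:weak}
An $\omega$-regular language $L$ is an obligation language iff a deterministic weak automaton accepts it. In that case the automaton can be chosen so that its state after reading $u$ is the residual $u^{-1}L=\{w : uw\in L\}$.
\end{proposition}

We define the syntactic classes as in~\cite{CP03,ERS24}.

\begin{definition}
The class $\Sigma_0=\Pi_0$ consists of the propositional formulas in negation normal form. The class $\Sigma_{i+1}$ is the closure of $\Pi_i$ under $\land,\lor,\X,\U$. The class $\Pi_{i+1}$ is the closure of $\Sigma_i$ under $\land,\lor,\X,\R$. The class $\Delta_1$ is the closure of $\Sigma_1\cup\Pi_1$ under $\land$ and $\lor$.
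\end{definition}

Thus $\Pi_1$ is Safety-LTL, and $\Pi_2$ contains $\Sigma_1\cup\Pi_1$ and is closed under $\W$. Taking $\W$ and its dual as primitive operators would change sizes only by a constant factor.

By~\cite{CMP92}, the language of an LTL formula lies in one of the five semantic classes iff the formula has an equivalent in the corresponding syntactic class, as listed below. For each class, let $\mathrm{cost}(n)$ be the least $m$ such that every LTL formula of size at most $n$ with its language in that class has such an equivalent of size at most $m$.

\begin{theorem}\label{th:main}
The costs are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
semantic class & syntactic class & $\mathrm{cost}(n)$\\
\midrule
safety, co-safety & $\Pi_1$, $\Sigma_1$ & $2^{\Theta(n)}$\\
obligation & $\Delta_1$ & $2^{2^{\Theta(n)}}$\\
recurrence, persistence & $\Pi_2$, $\Sigma_2$ & $2^{\Theta(n)}$\\
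\bottomrule
\end{tabular}
\end{center}
The lower bounds hold already for formulas over two propositions.
\end{theorem}

Negation exchanges the two classes of the first row, and also those of the last row. It therefore suffices to prove each bound for one class of its row.

\section{Translating into the syntactic classes}\label{sec:upper}

\subsection{The general idea}

We work with the tableau of the formula. First we use the semantic hypothesis to replace its infinite fair runs by finite runs that satisfy the fairness conditions exponentially many times. Then we describe such runs in the required syntax. This is cheap because the tableau, read from right to left, is a cascade of one-bit memories.

Fix a formula $\varphi$. At the price of a constant factor in size, assume that it uses only propositions, $\top,\lnot,\lor,\X$ and $\U$. List its $n$ subformulas so that operands come first. Let $Q=\{0,1\}^n$ be the set of truth assignments to them, called \emph{states}. Let $A$ be the set of letters over the propositions of $\varphi$, so $|A|\le 2^n$.

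For $a\in A$ and $s'\in Q$, define $s=\delta(a,s')$ by evaluating the propositions in $a$, evaluating Boolean connectives as usual, and setting
\[
s(\X\alpha)=s'(\alpha),\qquad
s(\alpha\U\beta)=s(\beta)\lor\bigl(s(\alpha)\land s'(\alpha\U\beta)\bigr).
\]
A \emph{run} on $w$ is a finite or infinite sequence $s_0,s_1,\dots$ with $s_t=\delta(w_t,s_{t+1})$ for all consecutive states. A state $s$ \emph{fulfils} $\alpha\U\beta$ if $s(\beta)=1$ or $s(\alpha\U\beta)=0$. An infinite run is \emph{fair} if it fulfils every until subformula infinitely often. By the standard tableau argument~\cite{VW94}, every infinite word has exactly one fair run, which lists the truth values of the subformulas at each position.

\subsection{Finite evidence}

Consider the list made of the set $Q$ followed by, for each until subformula, the set of states that fulfil it. Let $F_1,\dots,F_\ell$ be $8^n+1$ consecutive copies of this list, so $\ell=2^{O(n)}$.

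\begin{definition}
A position $t$ of $w$ is \emph{promising} if there are a finite run $s_0,\dots,s_j$ on $w$ with $s_0(\varphi)=1$ and positions $t\le j_1<\dots<j_\ell<j$ with $s_{j_k}\in F_k$ for all $k$. The run is a \emph{witness} for $t$.
\end{definition}

Part~1 of the next lemma is the pumping argument of Kupferman and Lampert~\cite{KL06}. Part~2 extends it to recurrence.

\begin{lemma}\label{lem:pump}
\leavevmode
\begin{enumerate}
\item If $\lang(\varphi)$ is a co-safety language, then $w\models\varphi$ iff position $0$ is promising.
\item If $\lang(\varphi)$ is a recurrence language, then $w\models\varphi$ iff infinitely many positions are promising.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the fair run on $w$. If $w\models\varphi$, then every position has a prefix of $\tau$ as a witness. It remains to prove the two converse implications.

Say that a run $s$ \emph{loops} on the factor $w[i,i')$ if $s_i=s_{i'}$. Take a witness for $t$ and any two infinite runs on $w$. Among the $8^n+1$ positions $j_k$ that begin a copy of the list, two carry the same triple of states. Hence there is a nonempty factor, starting at or after $t$, on which all three runs loop and the witness fulfils every until subformula.

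For part~1, this gives $w=uvw'$, where a witness and $\tau$ both loop on $v$. Repeating the loop of the witness yields a fair run on $uv^\omega$, so $uv^\omega\models\varphi$. By co-safety, there is $e\ge1$ such that every extension of $uv^e$ satisfies $\varphi$. In particular $uv^ew'$ does. The fair run on that word is obtained by repeating the loop of $\tau$, so $\tau_0(\varphi)=1$.

For part~2, fix a witness $s^t$ for each promising position $t$. By K\"onig's lemma there is an infinite run $s^\infty$ on $w$ such that, for every $T$, infinitely many of the $s^t$ agree with $s^\infty$ on $[0,T]$. We construct a factorization $w=u_1v_1u_2v_2\cdots$. Suppose that $u_1v_1\cdots u_{k-1}v_{k-1}$ has been chosen and has length $T$. Take a promising $t\ge T$ such that $s^t$ agrees with $s^\infty$ on $[0,T]$. Let $v_k$ be the factor given above for $s^t$, $s^\infty$ and $\tau$.

The run $s^t$ also loops on $v_1,\dots,v_{k-1}$, because $s^\infty$ does. Consequently, for all positive $e_1,\dots,e_{k-1}$,
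\[
u_1v_1^{e_1}\cdots u_{k-1}v_{k-1}^{e_{k-1}}\,u_kv_k^\omega\models\varphi .
\]
Fix a deterministic B\"uchi automaton for $\lang(\varphi)$. We can therefore choose positive $e_1,e_2,\dots$ in succession so that, on $u_1v_1^{e_1}u_2v_2^{e_2}\cdots$, it visits an accepting state inside every $v_k^{e_k}$. This word satisfies $\varphi$. Its fair run is obtained by repeating loops of $\tau$, so again $\tau_0(\varphi)=1$.
\end{proof}

\subsection{Paths in cascades}

An \emph{$n$-cascade} over a finite alphabet $A$ is a map $\delta\colon A\times\{0,1\}^n\to\{0,1\}^n$ such that bit $k$ of $\delta(a,s)$ depends only on $a$ and bits $1,\dots,k$ of $s$, and is nondecreasing in bit $k$ of $s$. The tableau map is an $n$-cascade.

Reading future formulas from right to left is classical~\cite{Wilke99}. Reachability formulas defined by recursion on a cascade appear in~\cite{BLS22}, where the cascade runs from left to right and comes from a Krohn--Rhodes decomposition. Here the cascade runs backwards and no decomposition is needed. For the recursion, we let letters be defined by formulas.

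\begin{definition}
A \emph{system} consists of an $n$-cascade $\delta$ over $A$ and formulas $\lambda_a\in\Sigma_1$, for $a\in A$, no two of which can hold at the same position. Fix an infinite word $w$.
\begin{itemize}
\item Position $t$ \emph{carries} $a$ if $w,t\models\lambda_a$. The \emph{end} $e(i)$ is the first position $\ge i$ that carries no letter, or $\infty$ if there is none.
\item A \emph{path} from $(i,s)$ to $(j,s')$, where $i\le j$, is a sequence $s=s_i,\dots,s_j=s'$ such that every $t\in[i,j)$ carries a letter $a$ with $s_t=\delta(a,s_{t+1})$.
\item Let $x=(x_s)$ be a family of formulas indexed by $\{0,1\}^n$. Position $j$ is an \emph{$x$-hit} of $(i,s)$ if there is a path from $(i,s)$ to some $(j,s')$ with $w,j\models x_{s'}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:paths}
Consider a system, and formulas $x_s\in\Sigma_1$ and $z_s\in\Pi_2$ such that each $z_s\to x_s$ is valid. There are formulas $\Reach_s[x]\in\Sigma_1$ and $\Lim_s[x,z]\in\Pi_2$ such that, for all $w$ and $i$:
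\begin{enumerate}
\item $w,i\models\Reach_s[x]$ iff $(i,s)$ has an $x$-hit;
\item $w,i\models\Lim_s[x,z]$ iff either $e(i)=\infty$ and $(i,s)$ has infinitely many $x$-hits, or $e(i)$ is finite and is a $z$-hit of $(i,s)$.
\end{enumerate}
Together, these formulas have $O(6^n(|A|+1))$ subformulas besides those of the $x_s$, the $z_s$, the $\lambda_a$ and the duals of the $\lambda_a$.
\end{lemma}

\begin{proof}
We use induction on $n$. Negations of $\Sigma_1$ formulas stand for their duals, which belong to $\Pi_1\subseteq\Pi_2$. For $n=0$ there is a single state. With $\lambda=\bigvee_a\lambda_a$, put
\[
\Reach[x]=\lambda\U x,\qquad
\Lim[x,z]=(\lambda\land\F x)\W(\lnot\lambda\land z).
\]
Item~1 is immediate. If $e(i)=\infty$, the second formula says that $x$ holds infinitely often. Otherwise it says that $z$ holds at $e(i)$, since $z$ implies $x$ and so makes $\F x$ true at the earlier positions.

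Let $n>0$, and write states as $(b,q)$ with $b\in\{0,1\}$. By monotonicity, each letter either preserves the first bit or sets it to a constant. Call it \emph{neutral} in the first case and a \emph{reset} in the second. The remaining bits of $\delta(a,(b,q))$ are $\delta'((a,b),q)$, for an $(n-1)$-cascade $\delta'$ over $A\times\{0,1\}$. Define
\[
\rho_b=\Bigl(\bigvee_{a\text{ neutral}}\lambda_a\Bigr)\U
\Bigl(\bigvee_{a\text{ resets to }b}\lambda_a\Bigr).
\]
The formulas $\rho_0$ and $\rho_1$ exclude each other, and one of them holds at $i$ iff $[i,e(i))$ contains a reset. We use three systems based on $\delta'$.
\begin{itemize}
\item For $b\in\{0,1\}$, the system $\mathcal S_b$ has the letters $(a,b)$ with $a$ neutral, defined by $\lambda_a$.
\item The system $\mathcal S_*$ has all letters $(a,b)$, defined by $\lambda_a\land\X\rho_b$.
\end{itemize}
Let $R^b_q$ and $L^b_q$ be the Reach and Lim formulas of $\mathcal S_b$ for the families $(x_{(b,q)})_q$ and $(z_{(b,q)})_q$. Put
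\[
y_q=\bigvee\bigl(\lambda_a\land\X R^{b'}_{q'}\bigr),\qquad
y'_q=\bigvee\bigl(\lambda_a\land\X L^{b'}_{q'}\bigr),
\]
where both disjunctions range over the resets $a$ and states $(b',q')$ with $\delta'((a,b'),q')=q$. Then $y_q\in\Sigma_1$ and $y'_q\in\Pi_2$. Every $z$-hit is an $x$-hit, so $L^b_q$ implies $R^b_q$, and $y'_q$ implies $y_q$. Let $R^*_q$ and $L^*_q$ be the Reach and Lim formulas of $\mathcal S_*$ for $y$ and $y'$. We define
\begin{align*}
\Reach_{(b,q)}[x]&=R^b_q\lor(\rho_b\land R^*_q),\\
\Lim_{(b,q)}[x,z]&=(\lnot\rho_0\land\lnot\rho_1\land L^b_q)\lor(\rho_b\land L^*_q).
\end{align*}
These formulas belong to $\Sigma_1$ and $\Pi_2$ respectively.

\emph{Item 1.} The paths from $(i,(b,q))$ that read no reset correspond to the paths of $\mathcal S_b$ from $(i,q)$. Consider a path that reads a reset, the last one at position $k$. For $i\le t\le k$, its first bit $b_t$ is the value set by the first reset at or after $t$, so $\rho_{b_t}$ holds at $t$. Thus $\rho_b$ holds at $i$, and the path splits into a path of $\mathcal S_*$ from $i$ to $k$, one reset step, and a path of some $\mathcal S_{b'}$ from $k+1$.

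Conversely, suppose that $\rho_b$ holds at $i$ and that three such pieces are given. At each $t\in[i,k]$ exactly one formula $\rho_{b_t}$ holds. If $t$ carries a reset, then $b_t$ is the value it sets. If $t$ carries a neutral letter, then $t<k$ and $b_t=b_{t+1}$. Adding these first bits therefore gives a path from $(i,(b,q))$. This proves item~1.

\emph{Item 2.} We distinguish three cases, by the number of resets in $[i,e(i))$.
\begin{itemize}
\item There is none. Then $\rho_0$ and $\rho_1$ fail at $i$, and $\mathcal S_b$ has the same end and the same hits as the given system.
\item There is a last one, at $k$. Then the end of $\mathcal S_*$ from $i$ is $k$, and the end of each $\mathcal S_{b'}$ from $k+1$ is $e(i)$. By the decomposition above, $\rho_b\land L^*_q$ holds at $i$ iff there is a path from $(i,(b,q))$ to some $(k+1,(b',q'))$ such that $L^{b'}_{q'}$ holds at $k+1$. If $e(i)$ is finite, this says that $e(i)$ is a $z$-hit. Otherwise it says that there are infinitely many $x$-hits, because there are finitely many choices of $(b',q')$.
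\item There are infinitely many. Then both $e(i)$ and the end of $\mathcal S_*$ are infinite. If $\rho_b$ fails at $i$, no path passes the first reset, so the hits are finite in number and the formula is false. Suppose that $\rho_b$ holds. Every $y$-hit $k$ in $\mathcal S_*$ gives an $x$-hit beyond $k$. Every $x$-hit $j$ beyond the first reset gives a $y$-hit, namely the last reset before $j$, and this position tends to infinity with $j$. So one set of hits is infinite iff the other is.
\end{itemize}

\emph{Size.} Each call makes three recursive calls, with one bit fewer and an alphabet at most twice as large. Every call in the recursion tree therefore creates $O(2^n(|A|+1))$ subformulas, including the duals it needs, where $n$ and $A$ are the original parameters. There are $O(3^n)$ calls.
\end{proof}

When only the Reach formulas are needed, we apply the lemma with all $z_s=\bot$.

\subsection{The main proof}

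\begin{theorem}\label{th:upper}
Let $\varphi$ be an LTL formula of size $n$.
\begin{enumerate}
\item If $\lang(\varphi)$ is a co-safety language, then $\varphi$ has an equivalent in $\Sigma_1$ of size $2^{O(n)}$.
\item If $\lang(\varphi)$ is a recurrence language, then $\varphi$ has an equivalent in $\Pi_2$ of size $2^{O(n)}$.
\item If $\lang(\varphi)$ is an obligation language, then $\varphi$ has an equivalent in $\Delta_1$ of size $2^{2^{O(n)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard the tableau as a system, where $\lambda_a$ is the conjunction of literals that describes $a$. Every position carries a letter, so all ends are infinite. Define families of $\Sigma_1$ formulas by $x^{\ell+1}_s=\top$ and, for $k=\ell,\dots,1$,
\[
g^k_s=\begin{cases}
\displaystyle\bigvee_{\delta(a,s')=s}\bigl(\lambda_a\land\X x^{k+1}_{s'}\bigr)&\text{if }s\in F_k,\\
\bot&\text{otherwise,}
\end{cases}
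\qquad x^k_s=\Reach_s[g^k].
\]
Then $x^1_s$ holds at $t$ iff some path from $(t,s)$ visits $F_1,\dots,F_\ell$ at strictly increasing positions before its last one. The promising positions are thus the $x^1$-hits of the pairs $(0,s)$ with $s(\varphi)=1$. By Lemma~\ref{lem:pump}, in cases~1 and~2 the formula $\varphi$ is equivalent, respectively, to
\[
\bigvee_{s(\varphi)=1}x^1_s
\qquad\text{and}\qquad
\bigvee_{s(\varphi)=1}\Lim_s[x^1,\bot].
\]
We used Lemma~\ref{lem:paths} at most $\ell+1$ times, and each use added $2^{O(n)}$ subformulas. The total size is $2^{O(n)}$.

For case~3, let $L=\lang(\varphi)$. For a finite word $u$, let $\delta_u\colon Q\to Q$ send $s$ to the first state of the run that reads $u$ and ends in $s$. If $s$ is the first state of the fair run on $w$, then $uw\in L$ iff $\delta_u(s)(\varphi)=1$. Hence $\delta_u$ determines $u^{-1}L$.

Placing $2^n$ copies of the tableau side by side gives an $(n2^n)$-cascade. Its states are the maps $f\colon Q\to Q$, and the letter $a$ sends $f$ to $\delta(a,\cdot)\circ f$. There is a path from $(0,f)$ to $(j,\mathrm{id})$ iff $\delta_{w[0,j)}=f$. Apply Lemma~\ref{lem:paths} with $x_{\mathrm{id}}=\top$ and all other $x_f=\bot$. Taking disjunctions of the resulting formulas, we obtain for each residual $K$ a formula $V_K\in\Sigma_1$ which says that some prefix $u$ has $u^{-1}L=K$.

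In the automaton of Proposition~\ref{prop:weak}, write $K\succ K'$ if $K'$ is reachable from $K$ and lies in another component. A run ends up in an accepting component iff it visits some accepting $K$ and no $K'$ with $K\succ K'$. So $\varphi$ is equivalent to
\[
\bigvee_{K\text{ accepting}}\Bigl(V_K\land\bigwedge_{K\succ K'}\lnot V_{K'}\Bigr).
\]
There are at most $2^{n2^n}$ residuals. Replacing negations by duals thus gives a $\Delta_1$ formula of size $2^{O(n2^n)}$.
\end{proof}

\section{Semantic safety is exponentially more succinct than syntactic safety}\label{sec:safety}

Let \emph{Safety-LTL+P} be the closure of the literals, $\top$ and $\bot$ under $\land,\lor,\X,\R$ and the past operators \emph{yesterday} $\mathsf Y$, \emph{weak yesterday} $\mathsf Z$, \emph{since} $\mathsf S$ and \emph{triggered} $\mathsf T$. Nesting is unrestricted. The semantics of the past operators is recalled in Section~\ref{sub:mainsafety}.

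\begin{theorem}\label{th:safety}
For every $n\ge1$ there is an LTL formula $\varphi_n$ of length $O(n)$, over $3n+4$ propositions, such that $\lang(\varphi_n)$ is a safety language and every equivalent Safety-LTL+P formula has size at least $2^{n-1}$.
\end{theorem}

\subsection{The general idea}

A model of $\varphi_n$ is a finite sequence of tables followed by the name of a column. In that column the tables must count from $0$ to $2^n-1$. The other columns are arbitrary. Selecting data by a key placed at the end of the word is a familiar device in lower bounds for deterministic automata~\cite{KV01}. Here its purpose is to hide the reason why the language is safe.

The formula $\varphi_n$ asks that the name eventually arrive, and the counter bounds the waiting time. A syntactically safe formula has to reject an endless sequence of tables on finite evidence, without learning which column matters. If the formula is small, many tables look alike to it, and among these we find a sequence that counts correctly in some column. The formula must then accept one table repeated forever.

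\subsection{The formulas}

Let $D=2^n$ and $C=D^3$. The propositions are $a_1,\dots,a_{3n}$, $\id{data}$, $\id{row}$, $\id{tab}$ and $\#$. The $a_j$ encode an \emph{address} in $[0,C)$, least significant bit first.

A \emph{row} is a word of $C$ letters with addresses $0,\dots,C-1$, without $\#$, and with $\id{row}$ exactly at its first letter. A \emph{table} is a concatenation of $n$ rows, with $\id{tab}$ exactly at its first letter. For a table $u$ and a \emph{column} $k\in[0,C)$, let $u(k)\in[0,D)$ be the number whose bits, least significant first, are the values of $\id{data}$ at address $k$ in the $n$ rows. Tables correspond bijectively to maps from $[0,C)$ to $[0,D)$. Let $\#_k$ be the letter that consists of $\#$ and the address $k$. Define
\[
L_n=\bigl\{\,u_1\cdots u_D\,(\#_k)^\omega \;:\; k\in[0,C)\text{, and each $u_i$ is a table with }u_i(k)=i-1\,\bigr\}.
\]
This is a finite set of infinite words, hence a safety language.

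\begin{lemma}\label{lem:formula}
The language $L_n$ is defined by an LTL formula $\varphi_n$ of length $O(n)$.
\end{lemma}

\begin{proof}
Let $f_j=(a_j\leftrightarrow\X\lnot a_j)$, which says that address bit $j$ changes. Let $\Next(\alpha)=\X(\lnot\id{row}\U(\id{row}\land\alpha))$, which says that a next row exists and that $\alpha$ holds at its start. Put $\gamma_1=\lnot\Next(\lnot\id{tab})$ and $\gamma_{i+1}=\Next(\lnot\id{tab}\land\gamma_i)$. The conjunction of
\begin{gather*}
\id{tab}\land\F\#\land\G\bigl(\id{tab}\to(\id{row}\land\gamma_n)\bigr)\land
\G\Bigl(\id{row}\leftrightarrow\bigl(\lnot\#\land\textstyle\bigwedge_j\lnot a_j\bigr)\Bigr),\\
\G\Bigl(\X\lnot\#\to\bigl(f_1\land\textstyle\bigwedge_{j<3n}(f_{j+1}\leftrightarrow(f_j\land a_j))\bigr)\Bigr),\\
\G\Bigl((\lnot\#\land\X\#)\to\textstyle\bigwedge_j a_j\Bigr)\land
\G\Bigl(\#\to\bigl(\X\#\land\lnot\id{data}\land\textstyle\bigwedge_j\lnot f_j\bigr)\Bigr)
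\end{gather*}
says that the word is a nonempty finite sequence of tables followed by some $(\#_k)^\omega$. On such words, define
\begin{align*}
\id{sel}&=\textstyle\bigwedge_j\bigl(a_j\leftrightarrow\F(\#\land a_j)\bigr), &
\id{bit}&=\lnot\id{sel}\U(\id{sel}\land\id{data}),\\
\id{flip}&=\bigl(\id{bit}\leftrightarrow\lnot\Next^n(\id{bit})\bigr), &
\id{more}&=\X\F\,\id{tab}.
\end{align*}
At the start of a row, $\id{bit}$ is the bit of that row in column $k$, and $\id{more}$ says that another table follows. In that case $\id{flip}$ says that the bit differs in the next table. At the start of a table, $\All(\alpha)=\alpha\land\X((\id{row}\to\alpha)\W\id{tab})$ says that $\alpha$ holds at the start of each of its rows. We add the conjuncts
\begin{gather*}
\All(\lnot\id{bit})\land\G\bigl(\id{tab}\to(\All(\id{bit})\leftrightarrow\lnot\id{more})\bigr),\\
\G\bigl((\id{tab}\land\id{more})\to\id{flip}\bigr),\\
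\G\bigl((\id{row}\land\id{more}\land\Next(\lnot\id{tab}))\to(\Next(\id{flip})\leftrightarrow(\id{flip}\land\id{bit}))\bigr).
\end{gather*}
The first line says that column $k$ starts at $0$, and equals $D-1$ exactly in the last table. The other two say that it increases by one from each table to the next.

Each application of $\Next$ adds constantly many symbols, and $\id{sel}$, $\gamma_n$ and $\Next^n$ occur constantly many times. The abbreviations that duplicate an operand are nested to constant depth. So the length is $O(n)$.
\end{proof}

\subsection{The main proof}\label{sub:mainsafety}

Fix a Safety-LTL+P formula $\psi$ of size $m$. A \emph{labelling} of a finite or infinite word assigns a bit $[\theta]_t$ to each subformula $\theta$ and position $t$. Literals and constants receive their truth values, $\land$ and $\lor$ are evaluated as usual, and the following laws hold:
\begin{align*}
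[\X\alpha]_t&=[\alpha]_{t+1}, &
[\alpha\R\beta]_t&=[\beta]_t\land([\alpha]_t\lor[\alpha\R\beta]_{t+1}),\\
[\mathsf Y\alpha]_t&=[\alpha]_{t-1}, &
[\alpha\mathbin{\mathsf S}\beta]_t&=[\beta]_t\lor([\alpha]_t\land[\alpha\mathbin{\mathsf S}\beta]_{t-1}),\\
[\mathsf Z\alpha]_t&=[\alpha]_{t-1}, &
[\alpha\mathbin{\mathsf T}\beta]_t&=[\beta]_t\land([\alpha]_t\lor[\alpha\mathbin{\mathsf T}\beta]_{t-1}).
\end{align*}
A value at position $-1$ is read as $0$ in the laws for $\mathsf Y$ and $\mathsf S$, and as $1$ in those for $\mathsf Z$ and $\mathsf T$. For truth values, these laws are the semantics of the past operators. A value beyond the end of a finite word is read as $1$.

A finite word has exactly one labelling, obtained by treating operands first. We say that a nonempty finite word \emph{passes} if $[\psi]_0=1$.

\begin{lemma}\label{lem:labels}
\leavevmode
\begin{enumerate}
\item Every nonempty prefix of a model of $\psi$ passes.
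\item If an infinite word has a labelling with $[\psi]_0=1$, then it is a model of $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The truth values on an infinite word obey the laws, and all laws are monotone. The labelling of a prefix uses the largest possible values beyond its end. By induction on subformulas, and on positions within each subformula, its labels are at least the truth values. This proves item~1.

For item~2, we show by induction on subformulas that label $1$ implies truth. For all operators except $\R$ this follows from monotonicity, with an induction on positions for $\mathsf S$ and $\mathsf T$. If $[\alpha\R\beta]_t=1$, then $\beta$ is labelled $1$ from $t$ on, either forever or up to and including a position where $\alpha$ is labelled $1$. So $\alpha\R\beta$ is true at $t$.
\end{proof}

The next lemma adapts to labellings the usual argument that LTL cannot count repetitions beyond its depth.

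\begin{lemma}\label{lem:repeat}
Let $D\ge 2m+2$ and let $u$ be a nonempty finite word. If $u^D$ passes, then $u^\omega\models\psi$.
\end{lemma}

\begin{proof}
Call the copies of $u$ in $u^D$ \emph{blocks}, and number them from $1$ to $D$. We claim that a subformula $\theta$ of height $h\le m$ has the same sequence of labels on all the blocks $h+1,\dots,D-h$. This is clear for literals and constants, which have height $0$. Let $h>0$. By induction, each operand of $\theta$ has the same labels on the blocks $h,\dots,D-h+1$. The claim follows at once for $\land,\lor,\X,\mathsf Y$ and $\mathsf Z$.

Let $\theta=\alpha\R\beta$. Let $c_i$ be its label at the first position of block $i$, and let $c_{D+1}=1$. For $h\le i\le D-h+1$, the labels of $\theta$ on block $i$ are a monotone function of $c_{i+1}$ that does not depend on $i$. In particular $c_i=g(c_{i+1})$ for one monotone map $g\colon\{0,1\}\to\{0,1\}$. Such a map satisfies $g\circ g=g$, so $c_h=\dots=c_{D-h+1}$. Hence the blocks $h,\dots,D-h$ have the same labels. The cases of $\mathsf S$ and $\mathsf T$ are symmetric, and give the blocks $h+1,\dots,D-h+1$. This proves the claim.

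It follows that the blocks $m+1$ and $m+2$ agree on all subformulas. Label $u^\omega$ by keeping the first $m$ blocks and then repeating block $m+1$ forever. Each law concerns at most two adjacent positions, and each pair of adjacent labelled blocks already occurs in $u^D$. So this is a labelling, and Lemma~\ref{lem:labels} applies.
\end{proof}

The \emph{profile} of a table $u$ is the list of the labels, in the labelling of $u^D$, of all subformulas at the first and last positions of each of the $D$ blocks. There are at most $2^{2mD}$ profiles.

\begin{lemma}\label{lem:mix}
If the tables $u_1,\dots,u_D$ have the same profile, then $u_1\cdots u_D$ passes iff $u_1^D$ passes.
\end{lemma}

\begin{proof}
Give block $i$ of $u_1\cdots u_D$ the labels of block $i$ of $u_i^D$. A law for a position of this block refers only to the block itself and to the labels at the positions adjacent to it. These labels are recorded in the profile, so they are the same as in $u_i^D$. We have therefore constructed the unique labelling of $u_1\cdots u_D$. On the first block it agrees with the labelling of $u_1^D$.
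\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:safety}]
Take $\varphi_n$ from Lemma~\ref{lem:formula}. Suppose that $\psi$ defines $L_n$ and has size $m<2^{n-1}$. Then $D\ge2m+2$, and there are at most $2^{D^2}$ profiles.

We claim that, for some profile and some column $k$, the tables with that profile take all $D$ values in column $k$. Otherwise each profile misses a value in every column, and so belongs to at most $(D-1)^C$ tables. As there are $D^C$ tables, we would get
\[
1\le 2^{D^2}(1-1/D)^{C}\le 2^{D^2}\mathrm{e}^{-D^2}<1 .
\]

Choose tables $u_1,\dots,u_D$ with this profile and with $u_i(k)=i-1$. The word $u_1\cdots u_D(\#_k)^\omega$ is in $L_n$, so $u_1\cdots u_D$ passes by Lemma~\ref{lem:labels}. By Lemma~\ref{lem:mix}, $u_1^D$ passes. By Lemma~\ref{lem:repeat}, $u_1^\omega\models\psi$. But $u_1^\omega$ contains no $\#$, so it is not in $L_n$.
\end{proof}

\subsection{Comparison with other forms of safety}

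\paragraph{Comparison with \EBRP{} and $\G\alpha$.}
Once bounded operators are expanded and negations are pushed inwards, every \EBRP{} formula~\cite{CGGMT21} belongs to Safety-LTL+P. So does every formula $\G\alpha$ with $\alpha$ pure past. Pushing negations changes the size by at most a constant factor. Theorem~\ref{th:safety} therefore applies to both fragments. Moreover, the exponential gap would survive the removal of all the nesting restrictions of \EBRP.

\paragraph{Comparison with informative prefixes.}
Extend labellings to all LTL formulas in negation normal form by the law
\[
[\alpha\U\beta]_t=[\beta]_t\lor([\alpha]_t\land[\alpha\U\beta]_{t+1}).
\]
In the terminology of Kupferman and Vardi~\cite{KV01}, a finite word is \emph{informative} for a formula exactly when it does not pass for its negation normal form. A formula that defines a safety language is \emph{pathologically safe} if some word violates it without having an informative prefix.

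\begin{corollary}
Every LTL formula that is equivalent to $\varphi_n$ and is not pathologically safe has size $\Omega(2^n)$.
\end{corollary}

\begin{proof}
Let $\chi$ be such a formula, in negation normal form. Replace every $\U$ by $\W$ to obtain $\chi'\in\Pi_1$, of size $O(|\chi|)$. Clearly $\chi$ implies $\chi'$. The operators $\U$ and $\W$ obey the same law, so the same finite words pass for both formulas. A word that violates $\chi$ has a prefix that does not pass, and so violates $\chi'$ by Lemma~\ref{lem:labels}. Thus $\chi'$ is equivalent to $\varphi_n$, and Theorem~\ref{th:safety} applies.
\end{proof}

\section{Lower bounds for the other classes}\label{sec:other}

We now use the propositions $\id{num},a_1,\dots,a_n$, with $n\ge1$. A letter that contains $\id{num}$ represents a \emph{number} in $[0,2^n)$, this time with $a_1$ as the most significant bit, and we identify the letter with the number. All other letters are \emph{idle}. In particular, the empty letter $\emptyset$ is idle.

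\subsection{Persistence requires one exponential}

The argument follows the method of the lower bounds of Boker and Kupferman~\cite{BK12} for nondeterministic co-B\"uchi automata. Let $P_n$ be the set of words that have a last number, and in which that number does not occur earlier. With $\id{last}=\id{num}\land\X\G\lnot\id{num}$, it is defined by the formula
\[
\F\,\id{last}\land\G\Bigl((\id{num}\land\lnot\id{last})\to\bigvee_j\bigl(a_j\leftrightarrow\lnot\F(\id{last}\land a_j)\bigr)\Bigr),
\]
which has length $O(n)$.

\begin{theorem}\label{th:pers}
The complement of $P_n$ is a persistence language, and every $\Sigma_2$ formula that defines it has size at least $2^n$.
\end{theorem}

\begin{proof}
A deterministic automaton for $P_n$ stores the set of numbers seen and whether the latest one was new. Its only cycles are self-loops, so it is weak. Thus the complement of $P_n$ is an obligation language, and hence a persistence language.

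Let $\psi\in\Sigma_2$ have size $m$ and define this complement. A \emph{certificate} on $w$ is a sequence $\Gamma_0,\Gamma_1,\dots$ of sets of subformulas such that:
\begin{itemize}
\item $\psi\in\Gamma_0$, and $\Gamma_t\subseteq\Pi_1$ for all large $t$;
\item if $\theta\in\Gamma_t$, then the labelling law for $\theta$ evaluates to $1$ at $t$, when membership in the sets is read as label $1$.
\end{itemize}
A word with a certificate satisfies $\psi$. The proof is that of Lemma~\ref{lem:labels}(2), since no until formula can stay in the sets forever. Conversely, every model has a certificate, by induction on the formation of $\psi$ from $\Pi_1$ formulas. For a $\Pi_1$ formula, take all its true subformulas at each position. Each use of $\land,\lor,\X$ or $\U$ needs its operands at finitely many positions only, so we take a finite union of shifted certificates and add the new formula at finitely many positions.

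For a nonempty $S\subseteq[0,2^n)$, let $v_S$ list each element of $S$ once, with $2^m$ empty letters after each. The word $v_S^\omega$ is not in $P_n$, so it has a certificate. Choose a boundary between two copies of $v_S$ from which on all the sets lie in $\Pi_1$, and let $\Gamma^S$ be the set at that boundary.

Suppose that $\Gamma^S=\Gamma^{S'}$ and $k\in S'\setminus S$. The second condition above relates only $\Gamma_t$, $w_t$ and $\Gamma_{t+1}$, so certificates can be spliced at equal sets. Follow the certificate for $S$ up to its chosen boundary. Continue with the one for $S'$, from its own boundary through the next occurrence of $k$. Along the $2^m$ empty letters that follow, some set repeats, and we iterate that loop forever. The result is a certificate on a word whose last number $k$ is new. This word is in $P_n$, a contradiction.

The sets $\Gamma^S$ are therefore distinct. So $2^m\ge2^{2^n}-1$, which gives $m\ge2^n$.
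\end{proof}

\subsection{Obligation requires two exponentials}

Call a finite sequence of numbers \emph{good} if no entry equals the maximum of the entries after it. Let $Z_n$ be the set of words whose sequence of numbers is finite, good, and ends with $0$.

\begin{lemma}\label{lem:zimin}
The language $Z_n$ is an obligation language, and is defined by an LTL formula of size $O(n)$.
\end{lemma}

\begin{proof}
Consider the deterministic automaton that stores, for each number $k$, the count $f(k)\in\{0,1,2\}$ of the occurrences of $k$ not followed by a larger number, capped at $2$. Reading $k$ increments $f(k)$ up to the cap, and clears $f(k')$ for $k'<k$. Idle letters change nothing. The sequence read so far is good and ends with $0$ iff no count is $2$ and $f(0)=1$. Let these states be accepting.

If a cycle reads some number and $k$ is the largest it reads, then $f(k)$ is incremented and never cleared, so $f(k)=2$ throughout the cycle. An accepting state is therefore a component by itself, with only idle self-loops. The automaton is weak and accepts $Z_n$.

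For the formula, define
\begin{align*}
E_0&=\id{num}\land\X\F\,\id{num}, & B_0&=\id{num}\land\lnot\X\F\,\id{num},\\
E_j&=E_{j-1}\land(a_j\leftrightarrow\X\mu_j), & B_j&=B_{j-1}\lor(E_{j-1}\land a_j\land\lnot\X\mu_j),
\end{align*}
where $1\le j\le n$ and
\[
\mu_j=\lnot B_{j-1}\U\bigl((E_{j-1}\lor B_{j-1})\land a_j\bigr).
\]
We claim the following on words with finitely many numbers. The formula $E_j$ holds exactly at the non-final numbers whose first $j$ bits equal those of the maximum of the later numbers. The formula $B_j$ holds exactly at the final number and at the numbers whose first $j$ bits exceed those of that maximum. If there is a number at or after $t$, then $\mu_j$ gives at $t$ bit $j$ of the maximum of the numbers from $t$ on.

The claim is clear for $E_0$ and $B_0$. Assume it for $j-1$. Among the numbers from $t$ on, consider those whose first $j-1$ bits are maximal, and let $t'$ be the position of the last of them. Then $t'$ is the first position $\ge t$ that satisfies $B_{j-1}$, and the others are at the positions of $[t,t')$ that satisfy $E_{j-1}$. So $\mu_j$ says that one of these numbers has bit $j$ set, as required. The claims for $E_j$ and $B_j$ follow.

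Hence $\F(B_0\land\bigwedge_j\lnot a_j)\land\G\lnot E_n$ defines $Z_n$. Each $j$ contributes constantly many subformulas.
\end{proof}

This formula relies on the sharing of subformulas: its length is exponential in $n$. For the lower bound we count alternations between acceptance and rejection, as in Wagner's hierarchy~\cite{Wagner79}.

\begin{theorem}\label{th:obl}
Every $\Delta_1$ formula that defines $Z_n$ has size at least $2^{2^n}-1$.
\end{theorem}

\begin{proof}
A $\Delta_1$ formula of size $m$ defines a Boolean combination of a family $\mathcal O$ of at most $m$ co-safety languages. Consider the Zimin sequences $\zeta_0=\varepsilon$ and $\zeta_{k+1}=\zeta_k\,k\,\zeta_k$. The sequence $\zeta_{2^n}$ has $N=2^{2^n}-1$ entries. Between any two equal entries there is a larger one, so all its prefixes are good. Its $i$-th entry is $0$ iff $i$ is odd.

We construct finite words $v_0,\dots,v_N$. The word $v_0$ consists of empty letters. The word $v_i$ is $v_{i-1}$ followed by the $i$-th entry and then by empty letters. By co-safety, we can append enough empty letters each time to ensure that every $O\in\mathcal O$ containing $v_i\emptyset^\omega$ contains all extensions of $v_i$.

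The sets $\{O\in\mathcal O: v_i\emptyset^\omega\in O\}$ then increase with $i$. They increase strictly, because they determine whether $v_i\emptyset^\omega\in Z_n$, and this holds iff $i$ is odd. Hence $m\ge N$.
\end{proof}

\subsection{Two propositions suffice}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:upper} gives the upper bounds. Theorems~\ref{th:safety}, \ref{th:pers} and~\ref{th:obl}, with Lemma~\ref{lem:zimin}, give the lower bounds over $k=O(n)$ propositions $p_0,\dots,p_{k-1}$. It remains to pass to two propositions $p$ and $\$$. Encode each letter by a block of $k$ letters, with $\$$ exactly at offset $0$, and with $p$ at offset $j$ iff $p_j$ holds.

Write the formula for a hard language with $\X$ and $\U$ as its only temporal operators, and translate it recursively by
\[
p_j\mapsto\X^jp,\qquad
\X\alpha\mapsto\X(\lnot\$\U(\$\land\alpha)),\qquad
\alpha\U\beta\mapsto(\$\to\alpha)\U(\$\land\beta).
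\]
Add a conjunct of size $O(k)$ stating that $\$$ holds exactly at the multiples of $k$. The result has size $O(n)$ and defines the encoded language. The encoding is a homeomorphism onto a closed set, so it preserves safety, obligation and persistence.

Conversely, let $\psi$ be a formula of size $m$, in one of the syntactic classes, that defines the encoded language. For each subformula $\theta$ and each $j<k$, we construct a formula $\theta^{(j)}$ over $p_0,\dots,p_{k-1}$ which says that $\theta$ holds at offset $j$ of the current block. Write $\theta^{(k)}$ for $\X\theta^{(0)}$. Literals and Boolean connectives are immediate, and $(\X\alpha)^{(j)}=\alpha^{(j+1)}$. For $\theta=\alpha\U\beta$, put
\begin{align*}
\theta^{(0)}&=\Bigl(\bigwedge_{j<k}\alpha^{(j)}\Bigr)\U
\Bigl(\beta^{(0)}\lor\bigl(\alpha^{(0)}\land(\beta^{(1)}\lor(\cdots\land\beta^{(k-1)}))\bigr)\Bigr),\\
\theta^{(j)}&=\beta^{(j)}\lor\bigl(\alpha^{(j)}\land\theta^{(j+1)}\bigr)\qquad(0<j<k),
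\end{align*}
and treat $\R$ dually. The formula $\psi^{(0)}$ defines the original language, belongs to the same syntactic class as $\psi$, and has size $O(km)$. The lower bounds thus lose only a factor $O(n)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The syntactic safety fragments of LTL are expressively complete, but using them can force an exponential growth of the specification. Past operators, unrestricted nesting and shared subformulas do not avoid this. For future formulas, with size counted in distinct subformulas, one exponential is also enough to reach Safety-LTL. The same cost holds for co-safety, recurrence and persistence, while obligation costs exactly two exponentials.

We have not determined the exact cost when both formulas are measured by length. For safety, co-safety, recurrence and persistence, our results place it between $2^{\Omega(n)}$, with $O(n)$ propositions, and $2^{2^{O(n)}}$. We also do not know whether the doubly exponential lower bound for obligation holds for inputs of linear length.

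\end{document}
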